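# Inexact Density Ratios in Place of Bellman Completeness: The Minimax Rate of $Q^*$ Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting Bellman residuals by the density ratio of an expert has been proposed as a substitute for Bellman completeness in offline reinforcement learning. Such a weight is never exact, and existing guarantees retain an error term that behavioral data cannot remove. We determine the cost of an inexact weight. Suppose that its multiplicative error varies by at most a factor $\Sigma$ and lies within $\zeta$ of one in $L^2$. For a $\beta$-Hölder $Q^*$ in dimension $d\ge2$, the minimax $L^1$ error from $n$ transitions is of order
$$n^{-\frac{\beta}{2\beta+d}}+\zeta^{2-2/p}\,n^{-1/p},$$
up to one logarithm when $p=2+d/\beta$. The exponent $p$ is determined by $\Sigma$ and the discount factor through the generalized Kantorovich constant. An analogous result holds for finite classes, and under concentrability the same rates are minimax for policy learning. Thus a fixed wrong weight causes no error floor, and below a sharp threshold it gives the same rate as the exact weight. The lower bound for estimation survives any number of reward-free optimal demonstrations.

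**Keywords:** Offline reinforcement learning; Density ratio; Expert demonstrations; Bellman completeness; Minimax rate.

## 1. Introduction

Offline deep reinforcement learning (RL) fits a neural network to logged transitions in order to recover the optimal action-value function $Q^*$. Most of its theory assumes *Bellman completeness*: the Bellman image of every candidate function must itself be well approximated [2, 3, 4]. Assuming only that $Q^*$ is well approximated would be more natural. However, this does not suffice even when all density ratios are bounded above [5, 6].

Kang, Yang, Yuan and Zhong [1] propose to replace completeness by expert demonstrations. They estimate the ratio of the expert's distribution to the behavior distribution and use the estimate $\widehat w$ as a proxy for the ratio $w^*$ of an optimal policy. Their ratio is bounded above and below, and their expert is close to optimal in $L^2$. They bound the risk $|\mathbb E[w^*(\widehat Q-\mathcal T^*\widehat Q)]|$ by a nonparametric rate plus the error of the weight.

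Two questions remain. First, this risk is a single moment and vanishes at a constant function, so it does not identify $Q^*$. Can one expert weight deliver $Q^*$ itself, and a good policy? Second, the error of the weight stays in the bound as $n\to\infty$. How accurate must the weight be?

We answer both. Let $\Sigma$ bound the ratio of the largest to the smallest value of $\widehat w/w^*$, and let $\zeta$ bound the $L^2$ distance of $\widehat w/w^*$ from one. The answer is governed by an exponent $p=p(\gamma,\Sigma)$, where $\gamma$ is the discount factor.

- **Upper bound.** For classes with metric entropy about $Lh^{-r}$ at scale $h$, a weighted Bellman residual method has error $\mathcal O\big((L/n)^{1/(2+r)}+\zeta^{2-2/p}(L/n)^{1/p}\big)$, with an extra logarithm if $p=2+r$. It needs no completeness, no smoothness of the dynamics, and no knowledge of $\Sigma$ or $\zeta$.
- **Lower bound.** Both terms are necessary, for estimation and for policy learning. In particular, finite classes admit the root-$n$ rate up to logarithms exactly when
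$$\Sigma\le\Sigma^*(\gamma):=\Big(\frac{1+\sqrt{1-\gamma^2}}{\gamma}\Big)^2 .$$
For every fixed $\Sigma>1$, the exponent $p$ grows linearly in the horizon $1/(1-\gamma)$.

### 1.1. Related Work

*Realizability without completeness.* Foster et al. [5] show that realizability and concentrability give no sample bound independent of the number of states. Jia et al. [6] characterize policy evaluation through an aggregated model and obtain lower bounds exponential in the horizon. We borrow their device of hiding latent types in a large state space. Geometric amplification of errors also appears in [7]. Xie and Jiang [8] succeed with realizability alone when every transition kernel has bounded density with respect to the data, which we do not assume. Our tests resemble theirs in being built from level sets of pairs of candidates. Chen et al. [9] avoid completeness by assuming smooth reward and transition densities. Liu, Snyder and Wei [10] show that partial coverage does not suffice for policy learning with a realizable $Q^*$.

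*Density ratios.* Temporal-difference learning is stable under the invariant law of the target policy [11]. Realizable ratios replace completeness in [12, 13, 14], and our second step follows the pessimistic selection of [14]. The closest recent work is by van der Laan and Kallus, who analyze occupancy-weighted fitted evaluation [15] and fitted control [16] on convex classes. In [15], realizability and an interpolation condition make the weight error enter at higher order, but it still leaves a term that does not decrease with $n$. For linear methods, stability under mild distribution shift is known when a shift coefficient is below $\gamma^{-2}$ [17]; see [18] for reversible chains. These conditions allow a shift of $1+\mathcal O(1-\gamma)$, whereas $\Sigma^*(\gamma)\approx1+\sqrt{8(1-\gamma)}$. We know of no earlier minimax rate for inexact weights.

*Tools.* The generalized Kantorovich constant is classical [19]. So are the power tails of multiplicative random walks [20] and minimum distance selection [21].

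### 1.2. Outlines

Section 2 fixes the setting and Section 3 defines the estimator. Section 4 states the results and the lemmas behind them. Section 5 concludes. Complete proofs are in Appendix A, and the standard facts they use are in Appendix B.

## 2. Preliminaries

### 2.1. Notations

We write $\mu(f)=\int f\,d\mu$ and $x_+=\max\{x,0\}$. The sample average is $\mathbb P_n$. Positive constants $c,C$ may change from line to line.

For $\Sigma>1$, $q>1$ and $k=q/(q-1)$, define
$$
\kappa_q:=\max_{0\le\lambda\le1}\frac{(1-\lambda+\lambda\Sigma^{k})^{1/k}}{1-\lambda+\lambda\Sigma},
\qquad
p=p(\gamma,\Sigma):=\inf\{q>1:\gamma\kappa_q<1\}. \tag{1}
$$
The number $\kappa_q^k$ is the generalized Kantorovich constant. The maximum is attained at some $\lambda\in(0,1)$. Since power means increase strictly with their order, $\kappa_q$ is strictly decreasing in $q$. It is also continuous and tends to $1$ as $q\to\infty$. Hence $p<\infty$, and $\gamma\kappa_p=1$ whenever $p>1$.

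### 2.2. Markov Decision Process

The state space $\mathcal X$ is standard Borel, the action set $\mathcal A$ is finite, the transition kernel is $P$, and $\gamma\in(0,1)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. Policies are stationary and may be randomized. The state kernel of a policy $\pi$ is $P_\pi$.

For $f:\mathcal X\times\mathcal A\to[0,1]$, let $V_f=\max_af(\cdot,a)$, and let $\pi_f$ be greedy for $f$ under a fixed tie-breaking rule. Put $V^*=V_{Q^*}$ and $\pi^*=\pi_{Q^*}$. Then $Q^*=\mathcal T^*Q^*$, where $\mathcal T^*f(x,a)=\mathbb E[R+\gamma V_f(X')\mid x,a]$.

The data $\mathbb D$ are $n$ independent copies of $(X,A,R,X')$, with $(X,A)\sim P^{\pi^b}:=\mu\otimes\pi^b$. Here $\pi^b$ is the behavior policy and $\mu$ is an invariant law of $P_{\pi^b}$. No regularity of $\mu$ is assumed.

We measure estimates in $L^1(P^{\pi^b})$ and policies by $\mathrm{Reg}(\pi):=\mu(V^*-V^\pi)$. Our regret bound uses the usual concentrability condition
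$$
(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t\le C_{\rm all}\,\mu\quad\text{for every }\pi. \tag{2}
$$

### 2.3. Deep Neural Networks

For $\mathcal X=[0,1]^d$, let $\mathcal H^\beta(M)$ be the set of $f:\mathcal X\times\mathcal A\to[0,1]$ such that each $f(\cdot,a)$ has $\beta$-Hölder norm at most $M$. By Lemma B.3, this class has a uniform $h/2$-net of log-cardinality $\mathcal O(h^{-d/\beta})$. ReLU networks are uniformly dense in the continuous functions. We may therefore replace each element of the net by a ReLU network, clipped to $[0,1]$, within distance $h/2$. This gives an $h$-cover of $\mathcal H^\beta(M)$ by networks, with the same cardinality.

## 3. Methodology

The method takes a weight $\widehat w(x,a)$, independent of $\mathbb D$, with $0\le\widehat w\le B$. For example, one can estimate the ratio of the expert's state distribution to $\mu$ by the first-stage method of [1] and divide it by $\pi^b(a\mid x)$.

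Let $\mathbb H=\{1,\frac12,\frac14,\dots\}\cap[1/n,1]$. For each scale $h\in\mathbb H$ we are given a finite set $\mathcal Q_h$ of $[0,1]$-valued functions, meant to approximate $Q^*$ within $h$. Fix a failure probability $\eta\in(0,1)$ and set
$$
L_h:=\log\frac{8|\mathcal Q_h|^2}{h^2\eta},\qquad \tau_h:=\frac{11BL_h}{nh}.
$$
Let $r\ge0$ and $1\le L\le n$ satisfy $L_h\le Lh^{-r}$ for all $h\in\mathbb H$. Put $\varepsilon_0=(L/n)^{1/(2+r)}$, and let $h_0$ be the scale in $[\varepsilon_0,2\varepsilon_0)$.

**Step 1: screening.** For $f,g\in\mathcal Q_h$ and $t\in\{h,2h,\dots,1\}$, restrict the weight to a level set:
$$
W_{f,g,t}(x,a):=\widehat w(x,a)\,\mathbf 1\{a=\pi_g(x),\ V_g(x)-V_f(x)>t\}.
$$
Call $f$ *accepted at scale $h$* if, for all such $g$ and $t$,
$$
\mathbb P_n\big[W_{f,g,t}(X,A)\,\big(R+\gamma V_f(X')-V_f(X)-3h\big)\big]\le\tau_h .
$$

**Step 2: pessimism.** Let $\mathcal V$ be the set of measurable $V:\mathcal X\to[0,1]$ such that, for every $h\in\mathbb H$, some $f_h$ accepted at scale $h$ satisfies $\|V-V_{f_h}\|_\infty\le h$. Choose
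$$\widehat V\in\arg\min_{V\in\mathcal V}\mathbb P_nV(X).$$
The minimum is attained, because there are finitely many sequences $(f_h)$ and each feasible sequence has a pointwise smallest $V$. If $\mathcal V$ is empty, set $\widehat V=0$.

**Step 3: residual minimization.** Output
$$
\widehat Q\in\arg\min_{f\in\mathcal Q_{h_0}}\widehat{\mathcal L}(f),\qquad
\widehat{\mathcal L}(f):=\max_{g,g'\in\mathcal Q_{h_0}}\Big|\mathbb P_n\big[\operatorname{sgn}(g-g')(X,A)\,\big(f(X,A)-R-\gamma\widehat V(X')\big)\big]\Big| .
$$

## 4. Theoretical Analysis

Fix $\Sigma>1$, $\zeta\in(0,\Sigma]$ and $\delta\ge0$. A policy is *$\delta$-greedy* if it plays only actions with $Q^*(x,a)\ge V^*(x)-\delta$.

**Assumption 4.1.** Everywhere, $\pi^b\ge1/B$ and $1/B\le\widehat w\le B$.

**Assumption 4.2.** Every $\delta$-greedy policy $\pi$ has an invariant law $\rho^\pi$, equivalent to $\mu$, for which
$$
v^\pi(x,a):=\widehat w(x,a)\,\pi^b(a\mid x)\,\frac{d\mu}{d\rho^\pi}(x)
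$$
satisfies, for some $\Phi_\pi\in[1/\Sigma,1]$,
$$
\Phi_\pi\le v^\pi\le\Sigma\Phi_\pi\quad(\rho^\pi\otimes\pi)\text{-a.s.},\qquad \|v^\pi-1\|_{L^2(\rho^\pi\otimes\pi)}\le\zeta .
$$

**Assumption 4.3.** Each $\mathcal Q_h$ contains some $g_h$ with $\|g_h-Q^*\|_\infty\le\min\{h,\delta/2\}$.

For $\pi=\pi^*$ we have $v^\pi=\widehat w/w^*$, where $w^*=d(\rho^{\pi^*}\otimes\pi^*)/dP^{\pi^b}$. So $v^\pi$ is the multiplicative error of the weight, including both the suboptimality of the expert and the error of ratio estimation. The $L^2$ condition is vacuous when $\zeta=\Sigma$.

**Theorem 4.1 (Upper bound).** *Under Assumptions 4.1–4.3, if $p\ne2+r$, then with probability at least $1-\eta$,*
$$
\|\widehat Q-Q^*\|_{L^1(P^{\pi^b})}\le C\Big[\Big(\frac Ln\Big)^{\frac1{2+r}}+\zeta^{2-\frac2p}\Big(\frac Ln\Big)^{\frac1p}\Big],
$$
*where $C$ depends only on $\gamma,\Sigma,B,r$. If $p=2+r$, the bound holds with the second term multiplied by $\log n$. Under (2),*
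$$\mathrm{Reg}(\pi_{\widehat Q})\le\frac{2BC_{\rm all}}{1-\gamma}\|\widehat Q-Q^*\|_{L^1(P^{\pi^b})}.$$
*If $Q^*\in\mathcal Q_h$ for every $h$, Assumption 4.2 is needed only for the single policy $\pi^*$.*

**Theorem 4.2 (Lower bound).** *Let $B\ge4\Sigma$, $C_{\rm all}\ge2\Sigma/(1-\gamma)$ and $\delta<(1-\gamma)/8$. Consider three-action problems satisfying Assumptions 4.1, 4.2 and (2), with $\pi^b$ and $\widehat w$ known. Fix $n\ge1$ and $m\ge0$, and take either of the following settings.*

*(a) $\mathcal X=[0,1]^d$ with $d\ge2$, $\mathcal Q=\mathcal H^\beta(M)$ with $M\ge M_0(\beta,d)$, and*
$$\mathfrak r=n^{-\beta/(2\beta+d)}+\zeta^{2-2/p}n^{-1/p}.$$

*(b) $1\le N\le n$, $\mathcal Q$ is a suitably chosen class of $2^N$ functions, and*
$$\mathfrak r=(N/n)^{1/2}+\zeta^{2-2/p}(N/n)^{1/p}.$$

*For every estimator $\widetilde Q$ there is a problem with $Q^*\in\mathcal Q$ on which $\|\widetilde Q-Q^*\|_{L^1(P^{\pi^b})}\ge c\,\mathfrak r$ with probability at least $1/7$. This holds even if $\widetilde Q$ also sees reward-free stationary trajectories of an optimal policy, of total length $m$.*

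*For every policy $\widetilde\pi$ learned from $\mathbb D$ there is such a problem on which $\mathrm{Reg}(\widetilde\pi)\ge c\,\mathfrak r$ with probability at least $1/7$. The constant $c$ depends only on $\gamma,\Sigma$ and, in (a), on $\beta,d$.*

To apply Theorem 4.1 to $\mathcal H^\beta(M)$, let $\mathcal Q_h$ be the network cover of Section 2.3 at radius $\min\{h,\delta/2\}$. Then $r=d/\beta$ and $L$ is a constant, which gives the following result.

**Corollary 4.1.** *In setting (a), fix $\delta\in(0,(1-\gamma)/8)$ and suppose $p\ne2+d/\beta$. At confidence $9/10$, the minimax $L^1$ error and the minimax regret are both of order*
$$
n^{-\frac{\beta}{2\beta+d}}+\zeta^{2-\frac2p}\,n^{-\frac1p},
$$
*uniformly in $n$ and $\zeta$. They are attained by a ReLU network and its greedy policy.*

For a finite class $\mathcal Q\ni Q^*$, take $\mathcal Q_h=\mathcal Q$, $r=0$ and $L=\log(8n^2|\mathcal Q|^2/\eta)$. No action gap is needed. For fixed $\eta$, the two theorems then match up to constants if $|\mathcal Q|\ge n$ and $p\neq2$, and up to logarithms otherwise.

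**Remark 4.1 (The threshold).** Since $\kappa_2=(1+\Sigma)/(2\sqrt\Sigma)$, we have $p\le2$ exactly when $\Sigma\le\Sigma^*(\gamma)$. For example, $\Sigma^*(0.9)\approx2.55$ and $\Sigma^*(0.99)\approx1.33$. For Hölder classes, the error of the weight leaves the rate unchanged under the weaker condition $\gamma\kappa_{2+d/\beta}<1$.

**Remark 4.2 (Long horizons).** Put $x=(\log\Sigma)/(\Sigma-1)$ and $b=1-\lambda+\lambda\Sigma$. As $q\to\infty$, $q$ times the logarithm of the ratio in (1) tends uniformly to $\Sigma x(1-1/b)-\log b$. This is largest at $b=\Sigma x$, so
$$p\sim\frac{x-1-\log x}{1-\gamma}\qquad(\gamma\to1).$$
By Theorem 4.2(b), accuracy $\varepsilon$ can require order $\varepsilon^{-p}$ samples with only two candidate functions. So for no $\Sigma>1$ is the sample complexity polynomial in $1/\varepsilon$ and $1/(1-\gamma)$. In the hard instances, the behavior and optimal state distributions agree within a factor $\Sigma$ at every state.

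**Remark 4.3 (The role of demonstrations).** The bound of [1] reaches its statistical rate $\varepsilon_0$ when the weight error is $\mathcal O(\varepsilon_0)$. Here, if $p<2+r$, the accuracy of the weight need not improve with $n$ at all. If $p>2+r$, accuracy $\zeta=\mathcal O(\sqrt{\varepsilon_0})$ always suffices. Theorem 4.2 shows that demonstrations cannot improve the estimation rate without further structure, such as a model for the ratio.

**Proof Sketch of Theorem 4.1.** The wrong weight can destroy the usual $L^2$ stability argument. The first lemma shows that stability survives in $L^q$ for every $q>p$.

**Lemma 4.1.** *Let $q>1$ and $\Phi>0$. If $v\in[\Phi,\Sigma\Phi]$ and $z,z'\ge0$ are bounded random variables with $\mathbb Ez^q=\mathbb Ez'^q$, then*
$$\mathbb E[vz^{q-1}z']\le\kappa_q\,\mathbb E[vz^q].$$

The next three lemmas use the assumptions of Theorem 4.1. For $V\in\mathcal V$, write $y:=(V^*-V)_+$. Screening controls the residual of $y$ on approximate level sets.

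**Lemma 4.2.** *On an event $\mathcal E$ of probability at least $1-\eta/2$, we have $V^*\in\mathcal V$, and the following holds for all $V\in\mathcal V$ and $8/n\le u\le t\le1$. There are a set $S$ with $\{y>t+u\}\subseteq S\subseteq\{y>t-u\}$ and a deterministic $\delta$-greedy policy $a(\cdot)$ such that*
$$
\mathbb E\big[\widehat w(X,A)\mathbf 1\{X\in S,\,A=a(X)\}\big(y(X)-\gamma y(X')-2u\big)\big]\le C\,\frac Ln\,u^{-1-r}. \tag{3}
$$

Mixing these inequalities over $t$ produces a test function close to $(y-s)_+^{q-1}$. High levels are tested with coarse covers, so large errors do not incur the entropy of fine covers.

**Lemma 4.3.** *Let $q>1$ with $\gamma\kappa_q\le1$. Let $s\in(0,1]$, $\theta\in(0,\frac1{12}]$ and $\varsigma\in[0,\frac12]$ satisfy $\theta s^{1+\varsigma}\ge8/n$. On $\mathcal E$, every $V\in\mathcal V$ satisfies*
$$
(1-\gamma\kappa_q)\,\mu\big(y^q\mathbf 1\{y\ge2s\}\big)+s^q\mu(y\ge2s)\le C\theta\,\mu(y^{q+\varsigma})+C\theta^{-1-r}\frac Ln\,I, \tag{4}
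$$
*where $I=\int_s^1(t-s)^{q-2}t^{-(1+\varsigma)(1+r)}dt$ and $C$ depends only on $\gamma,\Sigma,B,r,q$.*

At $q=p$ the first term of (4) vanishes, but the second still gives a tail bound. That bound controls $y$ on the set, of mass $\mathcal O(\zeta^2)$, where the weight is substantially wrong.

**Lemma 4.4.** *On $\mathcal E$, for every $V\in\mathcal V$, $\mu(y)$ is at most the error bound in Theorem 4.1.*

Step 2 turns this one-sided bound into a bound on $\mu(|\widehat V-V^*|)$, and Step 3 transfers it to $\widehat Q$.

**Proof Sketch of Theorem 4.2.** We realize the equality case of Lemma 4.1 as a multiplicative random walk $y\mapsto yY$. Under the data, $\gamma\mathbb EY=1$, so Bellman residuals cannot reveal whether $V^*$ contains $+y$ or $-y$. Under the optimal policy, $\mathbb EY^p\approx1$, so a walk started at height $\varepsilon$ spends only a fraction $\mathcal O(\varepsilon^p)$ of its time at constant height. The sign is visible only there.

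## 5. Conclusion

A density ratio known only up to bounded factors can replace Bellman completeness. Its cost is the term $\zeta^{2-2/p}n^{-1/p}$, whose exponent is exact and does not depend on the dimension.

The result has several limits. The estimator searches finite covers and is not computationally efficient. Actions are finite, transitions are independent, and the dependence of the constants on $\gamma$ is not tracked. For infinite classes, the weight must be adequate for all $\delta$-greedy policies, with $\delta>0$ fixed. A logarithmic gap remains at $p=2+r$.

## Appendix A. Proofs of Lemmas and Theorems

For a $\delta$-greedy policy $\pi$, let $\mathbb E_\pi$ denote expectation under $X\sim\rho^\pi$, $A\sim\pi(\cdot\mid X)$, $X'\sim P(\cdot\mid X,A)$. Write $v=v^\pi(X,A)$, and let a prime denote evaluation at $X'$. Both $X$ and $X'$ have law $\rho^\pi$. Assumptions 4.1 and 4.2 give
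$$
\Sigma^{-1}\le v\le\Sigma,\qquad (B^2\Sigma)^{-1}\mu\le\rho^\pi\le B\Sigma\,\mu. \tag{5}
$$

### A.1. Proof of Lemma 4.1

By scaling, take $\Phi=1$. Let $k=q/(q-1)$, and let $\ell$ be the chord of $x^k$ over $[1,\Sigma]$. By (1), $\kappa_q^kx^k\ge\ell(x)$ on this interval, with equality at an interior point $b$. So $\ell$ is the tangent to $\kappa_q^kx^k$ at $b$. Convexity gives $v^k\le\ell(v)$, that is,
$$\Big(\frac v{\kappa_qb}\Big)^k\le1+k\Big(\frac vb-1\Big).$$
By Young's inequality,
$$
\frac v{\kappa_qb}\,z^{q-1}z'\le\frac1k\Big(\frac v{\kappa_qb}\Big)^kz^q+\frac{z'^q}q\le\frac vb\,z^q+\frac{z'^q-z^q}q .
$$
Take expectations. ∎

### A.2. Proof of Lemma 4.2

Fix $h,f,g,t$ as in Step 1. Put $W=W_{f,g,t}(X,A)$, $D_f=R+\gamma V_f(X')-V_f(X)$ and $U=W(D_f-3h)$. Then $|U|\le4B$ and $\mathbb EU^2\le16B\,\mathbb EW$. By Lemma B.1, with probability at least $1-2e^{-L_h}$,
$$
|\mathbb P_nU-\mathbb EU|\le\sqrt{\frac{32BL_h\,\mathbb EW}n}+\frac{8BL_h}{3n}\le h\,\mathbb EW+\tau_h. \tag{6}
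$$
There are $|\mathcal Q_h|^2/h$ tests at scale $h$. So (6) holds for all tests except with probability $\sum_hh\eta/4\le\eta/2$. This defines $\mathcal E$.

The Bellman equation gives
$$
\mathbb E[D_f\mid x,a]=Q^*(x,a)+\gamma P(V_f-V^*)(x,a)-V_f(x). \tag{7}
$$
For $f=g_h$ this is at most $2h$, so $\mathbb EU\le-h\,\mathbb EW$. By (6), $g_h$ is accepted. Hence $V^*\in\mathcal V$.

Now fix $V,u,t$. Choose $h\in\mathbb H\cap(u/8,u/4]$ and an accepted $f$ with $\|V_f-V\|_\infty\le h$. Let $\bar t$ be the largest multiple of $h$ not exceeding $t$. Set
$$S=\{V_{g_h}-V_f>\bar t\},\qquad a(\cdot)=\pi_{g_h}.$$
The function $V_{g_h}-V_f$ is within $2h$ of $V^*-V$. This gives the two inclusions and shows that $V^*-V=y$ on $S$. Moreover $Q^*(x,a(x))\ge V^*(x)-\min\{2h,\delta\}$, so $a(\cdot)$ is $\delta$-greedy.

For $x\in S$ and $a=a(x)$, expression (7) is at least $y(x)-\gamma Py(x,a)-4h$. With $W=W_{f,g_h,\bar t}$, acceptance and (6) give $\mathbb E[WD_f]\le4h\,\mathbb EW+2\tau_h$. Therefore
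$$\mathbb E[W(y-\gamma y'-8h)]\le2\tau_h.$$
Since $8h\le2u$ and $h>u/8$, this implies (3). ∎

### A.3. Proof of Lemma 4.3

For $t\in(s,1]$, apply Lemma 4.2 with $u_t=\theta t^{1+\varsigma}$ to obtain $S_t$ and $a_t$. These can be taken piecewise constant in $t$. Define
$$
\psi(x,a)=\int_s^1(q-1)(t-s)^{q-2}\,\mathbf 1\{x\in S_t,\,a=a_t(x)\}\,dt,\qquad z(x)=\Big(\sum_a\psi(x,a)\Big)^{\frac1{q-1}}.
$$
Put $\xi=3\theta y^{1+\varsigma}$, so that $\xi\le y/4$.

If $x\in S_t$, then $y(x)>t-u_t\ge t/2$. Hence $u_t\le\xi(x)$ and $t<y(x)+\xi(x)$. Conversely, if $t<y(x)-\xi(x)$, then $u_t\le\xi(x)$ and so $x\in S_t$. It follows that
$$
(y-\xi-s)_+\le z\le(y+\xi-s)_+. \tag{8}
$$

Let $\pi(a\mid x)=\psi(x,a)/z(x)^{q-1}$ where $z>0$, and let $\pi=\pi^*$ elsewhere. This policy is $\delta$-greedy. Integrate (3) against $(q-1)(t-s)^{q-2}dt$, use $u_t\le\xi$ on $S_t$, and change measure to obtain
$$
\mathbb E_\pi\big[vz^{q-1}(y-\gamma y'-2\xi)\big]\le C\theta^{-1-r}\frac Ln\,I .
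$$
By (8), $y\ge z+s-\xi$ where $z>0$, and $y'\le z'+s+\xi'$ everywhere. So where $z>0$,
$$y-\gamma y'-2\xi\ge z-\gamma z'+(1-\gamma)s-3\xi-\xi'.$$
Lemma 4.1 now yields
$$
(1-\gamma\kappa_q)\mathbb E_\pi[vz^q]+(1-\gamma)s\,\mathbb E_\pi[vz^{q-1}]\le\mathbb E_\pi[vz^{q-1}(3\xi+\xi')]+C\theta^{-1-r}\frac Ln\,I .
$$
We have $z\le2y$. By Hölder's inequality, invariance and (5), the first term on the right is at most $C\theta\mu(y^{q+\varsigma})$. On the left, use (5) and the fact that $z\ge y/4$ on $\{y\ge2s\}$. This proves (4). ∎

### A.4. Proof of Lemma 4.4

Every use of (4) below has $s\ge n^{-1/2}$ and $\theta\ge c/\log n$. So its hypothesis holds for $n\ge n_0(\gamma,\Sigma,B,r)$. For smaller $n$ the lemma is trivial, because $y\le1$ and $\varepsilon_0\ge n^{-1/2}$.

Let $b=q-1-(1+\varsigma)(1+r)$. Splitting the integral at $2s$ gives
$$
I\le Cs^{b}\ \ (b<0),\qquad I\le C\log(2/s)\ \ (b=0),\qquad I\le C\ \ (b>0).
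$$
If $q>p$, take $\varsigma=0$ and a small constant $\theta$ in (4). The term $C\theta\mu(y^q)$ can then be absorbed, leaving
$$
\mu(y^q)\le Cs^q+C(L/n)I. \tag{9}
$$

*Case $p<2+r$.* Choose $q\in(p,2+r)$ and $s=\varepsilon_0$. Then (9) gives $\mu(y^q)\le C\varepsilon_0^q$. Hence $\mu(y)\le C\varepsilon_0$, which finishes this case.

*Case $p>2+r$.* Fix $\varsigma_0\in(0,\frac12]$ with $(1+\varsigma_0)(1+r)<p-1$. Inequality (9) with $q=p+\varsigma_0$ and $s=(L/n)^{1/q}$ gives $\mu(y^{p+\varsigma_0})\le CL/n$. Now apply (4) with $q=p$, $\varsigma=\varsigma_0$ and $\theta=\frac1{12}$. This gives
$$s^p\mu(y\ge2s)\le CL/n\qquad\text{for }(L/n)^{1/p}\le s\le1.$$

*Case $p=2+r$.* Let $T=\sup_{\varepsilon_0\le s\le1}s^p\mu(y\ge2s)$. Integrating the tail gives $\mu(y^p)\le C\varepsilon_0^p+CT\log n$. Inequality (4) with $q=p$ and $\varsigma=0$ gives
$$T\le C\theta(\varepsilon_0^p+T\log n)+C\theta^{-1-r}(L/n)\log n.$$
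With $\theta=c/\log n$ we obtain $T\le C(L/n)(\log n)^p$.

In the last two cases we have shown that
$$
\mu(y>t)\le(\Lambda/t)^p\quad\text{for all }t>0, \tag{10}
$$
where $\Lambda=C(L/n)^{1/p}$, multiplied by $\log n$ if $p=2+r$. For $t\le\Lambda$ the bound is trivial.

It remains to bring in $\zeta$. Apply Lemma 4.2 with $t=u=\varepsilon_0$, and let $\pi=a(\cdot)$. Since $y\le2\varepsilon_0$ outside $S$, inequality (3) gives $\mathbb E_\pi[v(y-\gamma y')]\le C\varepsilon_0$. The event $G=\{|v-1|>(1-\gamma)/4\}$ has probability at most $C\zeta^2$ by Chebyshev's inequality. By invariance,
$$
(1-\gamma)\mathbb E_\pi y\le C\varepsilon_0+\mathbb E_\pi\big[|v-1|(y+y')\big]\le C\varepsilon_0+\frac{1-\gamma}2\mathbb E_\pi y+\Sigma\,\mathbb E_\pi[\mathbf 1_G(y+y')].
$$
By (5) and (10), the last expectation is at most
$$C\int_0^\infty\min\{\zeta^2,(\Lambda/t)^p\}\,dt\le C\Lambda\zeta^{2-2/p}.$$
Rearrange and use (5) once more. ∎

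### A.5. Proof of Theorem 4.1

For $f,g\in\mathcal Q_{h_0}$, consider the four variables
$$
V_f(X),\quad|V_f-V^*|(X'),\quad|f-g|(X,A),\quad\operatorname{sgn}(f-g)(X,A)\big(Q^*(X,A)-R-\gamma V^*(X')\big).
$$
They lie in $[-1,1]$, and the last has mean zero. We have $L_{h_0}\le n\varepsilon_0^2$. By Hoeffding's inequality, all their sample means are within $2\varepsilon_0$ of their expectations, except with probability $8|\mathcal Q_{h_0}|^2e^{-2L_{h_0}}\le\eta/2$. We work on this event and on $\mathcal E$.

Both $\widehat V$ and $V^*$ belong to $\mathcal V$, so each is uniformly within $h_0$ of some $V_f$ with $f\in\mathcal Q_{h_0}$. Since $\mathbb P_n\widehat V\le\mathbb P_nV^*$, we get $\mu(\widehat V-V^*)\le C\varepsilon_0$. Therefore
$$
\mu(|\widehat V-V^*|)\le C\varepsilon_0+2\mu\big((V^*-\widehat V)_+\big). \tag{11}
$$

Let $g=g_{h_0}$. Since $X'\sim\mu$, the second and fourth variables give
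$$\widehat{\mathcal L}(g)\le C\varepsilon_0+\mu(|\widehat V-V^*|).$$
Using the test function $\operatorname{sgn}(\widehat Q-g)$,
$$\mathbb P_n|\widehat Q-g|\le\widehat{\mathcal L}(\widehat Q)+\widehat{\mathcal L}(g)\le2\widehat{\mathcal L}(g).$$
The third variable then gives $\|\widehat Q-Q^*\|_{L^1(P^{\pi^b})}\le C\varepsilon_0+2\mu(|\widehat V-V^*|)$. Together with (11) and Lemma 4.4, this proves the error bound.

For $\pi=\pi_{\widehat Q}$, put $\Gamma(x)=V^*(x)-Q^*(x,\pi(x))$. Then $V^*-V^\pi=\sum_t\gamma^tP_\pi^t\Gamma$ and $0\le\Gamma\le2\max_a|\widehat Q-Q^*|$. The regret bound follows from (2) and $\pi^b\ge1/B$.

Finally, if $Q^*\in\mathcal Q_h$ for all $h$, take $g_h=Q^*$. Every policy to which Assumption 4.2 was applied is then $\pi^*$. ∎

### A.6. Proof of Theorem 4.2

Let $\mathcal A=\{-1,0,1\}$, $\pi^b(\pm1\mid x)=1/(4\Sigma)$ and $\widehat w=1/\pi^b$. Then Assumption 4.1 holds, and $v^\pi=d\mu/d\rho^\pi$. It suffices to treat the two terms of $\mathfrak r$ separately. For policies we use
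$$\mathrm{Reg}(\pi)\ge\mathbb E_{\mu\otimes\pi}[V^*(X)-Q^*(X,A)]. \tag{12}$$

**The first term.** Let $\mu$ be uniform on the unit cube and let $P(\cdot\mid x,a)=\mu$. Assumption 4.2 holds with $v^\pi\equiv1$, and (2) holds. Take mean-zero functions $\varphi_1,\dots,\varphi_N$ with $|\varphi_k|\le1$, $\mu(|\varphi_k|)\ge c/N$, and disjoint supports of mass at most $1/N$. For $\sigma\in\{\pm1\}^N$ put $\phi_\sigma=\varepsilon\sum_k\sigma_k\varphi_k$.

Let $R/(1-\gamma)$ be Bernoulli, with mean $\frac12+\phi_\sigma(x)$ for estimation and $\frac12+a\phi_\sigma(x)$ for policy learning. Then $Q^*$ is the mean reward plus a constant independent of $\sigma$. In the estimation version, always playing $1$ is optimal, and its reward-free trajectories carry no information.

In (b), take $\varepsilon=c\sqrt{N/n}$. In (a), take $N=\lceil n^{1/(2\beta+d)}\rceil^d$ rescaled copies of a smooth function and $\varepsilon=cN^{-\beta/d}$, so that $Q^*\in\mathcal H^\beta(M)$. Neighboring sign vectors give data laws with Kullback–Leibler divergence at most $Cn\varepsilon^2/N$. For small $c$, their total variation distance is at most $1/2$.

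Decode $\sigma_k$ from $\widetilde Q$ by the smaller $L^1$ distance on the support of $\varphi_k$. Decode it from $\widetilde\pi$ by the sign of $\mathbb E_{\mu\otimes\widetilde\pi}[A\varphi_k(X)]$. Each wrong sign costs at least $c\varepsilon/N$. Lemma B.2 gives the first term.

**The second term.** Put $\varpi=\zeta^2/(2\Sigma^3)\le1$, and let $N=1$ in (a). We may assume $p>2$ and $N\le n\varpi$, since otherwise the second term is at most a constant times the first.

*Step 1: extremal constants.* Let $\lambda_1$ attain the maximum in (1) at $q=p$, and put $\lambda_0=1-\lambda_1$. Choose $v_0<1<v_1=\Sigma v_0$ with $\sum_i\lambda_iv_i=1$. Set
$$\bar\lambda_i=\lambda_iv_i,\qquad b_i=(\gamma v_i)^{1/(p-1)}.$$
The equation $\gamma\kappa_p=1$ says that $\sum_i\lambda_i(\gamma v_i)^{p/(p-1)}=1$. Equivalently,
$$
\sum_i\lambda_ib_i^p=1,\qquad\gamma\sum_i\bar\lambda_ib_i=1. \tag{13}
$$
In particular, $b_0<1$ and $b_1>1/\gamma$.

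Let $c_\gamma=(1-\gamma)/32$. Let $y_*\le c_\gamma/b_1$ be a small positive constant, depending only on $\gamma$ and $\Sigma$. Let $\varepsilon>0$ satisfy $\varepsilon_1:=2\varepsilon/\gamma\le y_*$.

*Step 2: a one-step law.* Fix $\sigma\in\{\pm1\}$ and $0<y\le y_*$. We define a law $\mathsf M_y$ of $(i,j,Y,\omega')$. The sign $j$ is uniform, and the sign $\omega'$ satisfies $\mathbb E[\omega'\mid j]=j/2$. Independently, $Y$ equals $b_0$ or $b_1$ with probabilities $\bar\lambda_0$ and $\bar\lambda_1$. Given these, $i\in\{0,1\}$ equals $1$ with probability
$$
g=(1-\vartheta)\mathbf 1\{Y=b_1\}+\vartheta\bar\lambda_1-\sigma\alpha(\omega'-2j),
$$
where
$$
\vartheta=C_0y,\qquad C_0=\frac{8b_1}{c_\gamma\min_i\bar\lambda_i},\qquad
\alpha=\frac{4(1-\vartheta)\bar\lambda_1(\gamma b_1-1)}{3\gamma c_\gamma}\,y.
$$
For small $y_*$ we have $\vartheta<1$ and $0<3\alpha<\vartheta\min_i\bar\lambda_i$, so $g\in(0,1)$. The law has three properties.

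(P1) The law of $(j,Y,\omega')$ does not depend on $\sigma$.

(P2) Since $\mathbb E[j\mid\omega']=\omega'/2$, we have
$$\mathsf M_y(i=1\mid Y,\omega')=(1-\vartheta)\mathbf 1\{Y=b_1\}+\vartheta\bar\lambda_1.$$
In particular, $\mathsf M_y(i=1)=\bar\lambda_1$.

(P3) The variable $D=\gamma c_\gamma(\omega'-j/2)+\sigma y(\gamma Y-1)$ satisfies $\mathbb E[D\mid i,j]=0$.

To check (P3), note that $\mathbb E[D\mid j]=0$ by (13). Since $\operatorname{Var}(\omega'\mid j)=3/4$, we also have
$$\mathbb E[gD\mid j]=\sigma(1-\vartheta)y\bar\lambda_1(\gamma b_1-1)-\tfrac34\sigma\alpha\gamma c_\gamma=0.$$

*Step 3: one ladder.* A state consists of a *label* $(y,\omega)$, with height $y$ and sign $\omega$, and a *type* $(i,j)$. A height is *low* if $y\le\varepsilon$, *middle* if $\varepsilon<y\le y_*$, and *top* if $y>y_*$. The low height $b_0\varepsilon$ is the *hub*.

Define a kernel $P^\circ$ by first drawing the next label as follows.

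- From a middle state, draw $(Y,\omega')\sim\mathsf M_y(\cdot\mid i,j)$ and move to $(yY,\omega')$.
- From a low state, move to height $\varepsilon_1$ with probability $\chi(y)=(y/\gamma-b_0\varepsilon)/(\varepsilon_1-b_0\varepsilon)$, and otherwise to the hub. The new sign is uniform. Here $0<\chi(y)\le1/2$, and the mean next height is $y/\gamma$.
- From a top state, move to the hub with a uniform sign.

Then draw a fresh type. On arrival at a middle height $y$, its law is $\mathsf M_y(i,j)/v_i$, which is a probability by (P2). At other heights it is uniform. We keep only the countably many heights reachable from the hub. They lie in $[b_0\varepsilon,c_\gamma]$.

Let
$$V_\sigma=\tfrac12+c_\gamma\omega+\sigma y,\qquad R^\circ=V_\sigma-\gamma P^\circ V_\sigma.$$
By (P3),
$$
R^\circ=\frac{1-\gamma}2+c_\gamma\omega+
\begin{cases}0&\text{at low states},\\-\gamma c_\gamma j/2&\text{at middle states},\\ \sigma(y-\gamma b_0\varepsilon)&\text{at top states}.\end{cases} \tag{14}
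$$

*Step 4: the invariant law.* Since types are drawn afresh, the labels form a Markov chain under $P^\circ$. From a middle height, $(Y,\omega')$ has law $\sum_i\mathsf M_y(i,Y,\omega')/v_i$. By (P2), $\omega'$ is then uniform and independent of $Y$, and
$$\Pr(Y=b_1)=(1-\vartheta)\lambda_1+\vartheta\bar\lambda_1\in[\lambda_1,\lambda_1+C_0y].$$
So the label chain does not depend on $\sigma$. By (13) and strict Jensen inequalities, there are constants $c_1,C_1>0$ such that, for all small $y_*$,
$$
\mathbb EY\le1-c_1,\qquad\mathbb EY^p\le1+C_1y,\qquad\mathbb EY^{p+1}\ge1+c_1. \tag{15}
$$

At middle and top heights, the expected height falls by at least $c_1\varepsilon$ per step. So the mean time from $\varepsilon_1$ to a low height is at most $2/(\gamma c_1)$. A low state moves to the hub with probability at least $1/2$. The mean return time to the hub is therefore bounded by a constant. Hence $P^\circ$ has an invariant law $\rho^\circ$ with $\rho^\circ(\text{hub})\ge c$, and its label marginal does not depend on $\sigma$.

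Let $F(y)=y^p(1-C_1y/c_1)$. For small $y_*$, we have $F(y)\ge y^p/2$ at every height. By (15), $F$ does not increase in expectation from a middle height. From any other height, its next value is at most $\varepsilon_1^p$. Invariance gives $0\le\varepsilon_1^p-\rho^\circ(\text{top})\,y_*^p/2$, so
$$
\rho^\circ(\text{top})\le2(\varepsilon_1/y_*)^p. \tag{16}
$$

*Step 5: data and actions.* Let $\mu^\circ=v^\circ\rho^\circ$, where $v^\circ=v_i$ at middle states and $v^\circ=1$ elsewhere. This is a probability with the same label marginal as $\rho^\circ$. Under $\mu^\circ$ and $P^\circ$, given a middle label, $(i,j,Y,\omega')$ has law $\mathsf M_y$.

Set $\iota=0$ for estimation and $\iota=\frac12\min\{1-v_0,v_1-1\}$ for policy learning. Actions $a=\pm1$ follow $P^\circ$ and pay $R^\circ$, except at the hub. There, the probability of moving to $\varepsilon_1$ is multiplied by $1+a\iota$, and the reward is lowered by $\Delta=\iota(1-\gamma)b_0\varepsilon$.

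Action $0$ pays $(1-\gamma)/4$ and *resets* the state to the law
$$\nu=\frac{\mu^\circ-\mu^\circ P^\circ/(2\Sigma)}{1-1/(2\Sigma)}.$$
Since $\mu^\circ P^\circ\le v_1\rho^\circ\le\Sigma\mu^\circ$, this is a probability with $\nu\le2\mu^\circ$. The kernels of the actions $\pm1$ average to $P^\circ$, so $\mu^\circ$ is invariant for $\pi^b$. By (P1), the label marginal of $\nu$ does not depend on $\sigma$.

All rewards are deterministic and lie in $[0,1-\gamma]$. The one-step backup of $V_\sigma$ is
$$
Q_\sigma(x,a)=\begin{cases}V_\sigma(x)-\Delta(1-a\sigma)\mathbf 1\{x\in\text{hub}\},&a=\pm1,\\[2pt] (1-\gamma)/4+\gamma\nu(V_\sigma),&a=0.\end{cases}
$$
Since $|V_\sigma-\frac12|\le2c_\gamma$, we have $Q_\sigma(x,0)\le V_\sigma(x)-(1-\gamma)/8$. Thus $\max_aQ_\sigma=V_\sigma$, and so $Q^*=Q_\sigma$. This function does not depend on the type.

*Step 6: the full problem.* Take $N$ disjoint ladders with signs $\sigma_1,\dots,\sigma_N$. Add an idle state that is absorbing and pays $(1-\gamma)/2$ under every action. Let $\mu$ equal $(\varpi/N)\mu^\circ$ on each ladder and give mass $1-\varpi$ to the idle state.

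To hide the types, partition $\{1,\dots,4K\}$ into four classes of size $K$, one for each type. Whenever a type is drawn, replace it by a uniform *tag* from its class. A state now consists of a ladder index, a label and a tag. Each sign vector and partition defines an MDP, and $Q^*$ depends only on the sign vector. These $2^N$ functions form the class in (b).

We verify Assumption 4.2 for every policy $\pi$ that never resets, which includes all $\delta$-greedy policies. Such a policy affects the dynamics only at hubs, where the sign and tag are uniform on every arrival. On average it multiplies the exit probability of hub $k$ by some $t_k\in[1-\iota,1+\iota]\subset[v_0,v_1]$.

Start from the measure equal to $(\varpi/N)\rho^\circ$ on each ladder and $1-\varpi$ at the idle state. Divide the mass of hub $k$ by $t_k$. This preserves the flows into and out of each hub, so the result is invariant for $\pi$. Its total mass $Z$ satisfies $|Z-1|\le\varpi$. Let $\rho^\pi$ be its normalization.

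Then $v^\pi$ equals $Z$ at the idle state, $Zt_k$ at hub $k$, and $Zv^\circ$ elsewhere. So $v^\pi\in[Zv_0,\Sigma Zv_0]$. Since $\rho^\pi(v^\pi)=1$, we have $Zv_0\in[1/\Sigma,1]$. The ladders have $\rho^\pi$-mass at most $\Sigma\varpi$, so
$$\rho^\pi\big((v^\pi-1)^2\big)\le\varpi^2+\Sigma^3\varpi\le\zeta^2.$$
This proves Assumption 4.2.

The same bounds give $\mu P_\pi^t\le\Sigma\mu$ for every policy that never resets. For a general policy, decompose by the time of the last reset. The sub-probability law just after a reset at a given time is at most $2\mu$. Its later evolution without resets is dominated by that of the policy which plays $1$ in place of $0$. Hence $\mu P_\pi^t\le2(t+1)\Sigma\mu$, which proves (2).

*Step 7: indistinguishability.* Choose the partition uniformly at random. At most $2n+m$ tags are drawn. Whatever their types, two coincide with probability at most $(2n+m)^2/K$. Given that none coincide, they form a uniform tuple of distinct tags, by permutation symmetry. Up to this total variation error, the tags are therefore independent of everything else.

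Now discard the tags and flip one sign $\sigma_k$. In the estimation version, the expert always plays the optimal action $1$. Its label trajectories have the same law under both signs, by Step 4. By (P1), (14) and Step 5, the law of a behavioral observation is also unchanged, except when it starts at a top state of ladder $k$. By (16), the two data laws have total variation distance at most
$$
\frac{2(2n+m)^2}K+\frac{2n\varpi}N\Big(\frac{\varepsilon_1}{y_*}\Big)^p .
$$
Take $K$ large and $\varepsilon=c\,(N/(n\varpi))^{1/p}$ with $c$ small. Then this distance is at most $1/2$, and $\varepsilon_1\le y_*$.

The restriction of $\mu$ to hub $k$ has mass at least $c\varpi/N$ and depends on neither the signs nor the partition. In the estimation version, the two possible values of $Q^*(\cdot,1)$ there differ by $2b_0\varepsilon$. Decode $\sigma_k$ by the smaller $L^1$ distance on that hub. In the policy version, every action other than $\sigma_k$ loses at least $c\varepsilon$ there. Decode $\sigma_k$ as whichever of $\pm1$ is played more often on that hub, and use (12).

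In both versions, each wrong sign costs at least $c\varpi\varepsilon/N$. Apply Lemma B.2 to the laws averaged over partitions. For some signs and some partition, with probability at least $1/7$, the loss is at least
$$c\,\varpi\varepsilon\ge c'\zeta^{2-2/p}(N/n)^{1/p}.$$
This proves (b).

*Step 8: the Hölder embedding.* Here $N=1$. Split $[0,1]$ into five equal intervals. Assign one to the idle state, two to the hub states of either sign, and two to the other states of either sign. Map a state to a point whose first coordinate is the center of its interval, shifted by $y/(20c_\gamma)$ in the last two cases. The second coordinate records the tag.

On each interval, $Q^*(\cdot,a)-\frac12$ agrees at these points with an affine function of $x_1$. That function has slope at most $1$ and absolute value at most $(1-\gamma)/2$. Multiply it by a smooth cutoff supported in the interval and equal to one within $1/20$ of the center. Summing and adding $\frac12$ gives an extension $\bar Q\in\mathcal H^\beta(M_0)$ of $Q^*$.

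Every other point of the cube has $\mu$-mass zero. Let it move to the idle state with reward $\bar Q(x,a)-\gamma/2\in[0,1-\gamma]$. The resulting MDP has $Q^*=\bar Q$, satisfies the same assumptions, and generates the same data. This proves (a). ∎

## Appendix B. Auxiliary Results

**Lemma B.1 (Bernstein and Hoeffding [22]).** *Let $|U|\le b$ and $x,t>0$. For $n$ independent copies of $U$, with probability at least $1-2e^{-x}$,*
$$|\mathbb P_nU-\mathbb EU|\le\sqrt{2x\,\mathbb EU^2/n}+2bx/(3n).$$
*Also, $\Pr(|\mathbb P_nU-\mathbb EU|>t)\le2e^{-nt^2/(2b^2)}$.*

**Lemma B.2 (Assouad [23, Theorem 2.12]).** *Let $\{\mathbb P_\sigma:\sigma\in\{\pm1\}^N\}$ have total variation distance at most $1/2$ between neighboring sign vectors. For every estimator of $\sigma$, there is a $\sigma$ under which the expected number of wrong signs is at least $N/4$. Consequently, under this $\sigma$, at least $N/8$ signs are wrong with probability at least $1/7$.*

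**Lemma B.3 (Kolmogorov–Tikhomirov [24, Theorem 2.7.1]).** *For $0<h\le1$, the $\beta$-Hölder ball of radius $M$ on $[0,1]^d$ has a uniform $h$-net of log-cardinality at most $C(\beta,d,M)\,h^{-d/\beta}$.*
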